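# A NORMAL FORM FOR CONSERVATION LAWS WRITTEN WITH LEARNED OPERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Symbolic regression with a learnable operator can write formulas in functions that have no names, and one of its uses is to look for conservation laws. We determine which functions such a search can need when the dynamics is algebraic and the law is exact. Suppose that a vector field with algebraic components has a nonconstant conserved quantity on some open set, given by a formula of any size in arithmetic and arbitrary smooth operators of at most $a$ arguments. We prove that it then has a conserved quantity, local and possibly complex valued, in which operators of at most $a$ arguments are applied only to algebraic functions of the state. Either one call absorbs the whole law, or all the operators are holonomic, that is, solutions of linear differential equations with polynomial coefficients. For unary operators the first case gives an algebraic law, so holonomic functions always suffice to write some conserved quantity. The theorem holds in every dimension and assumes no differential equation for the original operators. As a consequence, the Lorenz system at its classical parameters and the underdamped pendulum have no exact conservation law in any smooth unary vocabulary, on any open set.

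## 1 INTRODUCTION

> *"Mathematics is the art of giving the same name to different things."* Poincaré (1908), *Science et méthode*

Symbolic regression (SR) usually builds formulas from a fixed list of functions. Anonymous (2027) add an operator whose shape is fitted during the search. Among their tasks is the recovery of conserved quantities from trajectories, following Schmidt & Lipson (2009), and they close by asking for laws that require a function nobody has named. Conservation laws are a natural place to look, because a simple equation of motion can have a complicated invariant. The polynomial system $\dot t=t$, $\dot y=-ty^2-y-t$, for instance, conserves a quantity written with Bessel functions. In this paper we ask what an ideal search could find there if it were free to invent any smooth functions it liked.

For a fixed vocabulary this is an old question. Prelle & Singer (1983) showed that a polynomial system with an elementary conserved quantity has one made of algebraic functions and a linear combination of their logarithms. Singer (1992) treated planar systems with iterated integrals and exponentials. These proofs remove one function at a time, using the differential equation that defines it. A learned operator comes with no such equation.

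We prove a normal form without one (Theorem 1). If an algebraic vector field has an exact conservation law written with smooth operators of at most $a$ arguments, then it has a local, possibly complex, law in which no operator is nested inside another. That law is a single call on algebraic arguments, or it uses only holonomic functions of at most $a$ algebraic arguments. In the unary case, a system that has a law in some smooth vocabulary therefore has one in the class containing the logarithm, the error function and $J_0$.

Why should linear equations appear when the operators were arbitrary? The infinitesimal changes of a formula that keep it conserved form a Lie algebra, and those that leave a given call untouched form an ideal. On a smallest quotient of the dynamics, the relevant ideals either reduce to one or commute with each other. Commuting forces them to be finite dimensional, and a finite-dimensional space of variations is a linear differential equation.

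The normal form also shows when a search must fail. Every vector field has local invariants away from its equilibria, so their existence alone says nothing about the global dynamics (Adriazola et al., 2026). A local invariant written as a unary formula does. For a rational vector field it forces an invariant algebraic hypersurface through every equilibrium with rationally independent eigenvalues (Corollary 2). This rules out all smooth unary vocabularies at once for three standard systems (Corollary 3).

## 2 FORMULAS WITH LEARNED OPERATORS

We work on a connected open set $U$ in $\mathbb R^n$ or $\mathbb C^n$. *Smooth* means $C^\infty$ in the real case and holomorphic in the complex case. An *algebraic function* is an analytic function algebraic over $\mathbb C(x)$. An *algebraic vector field* is a nonzero $X=\sum_i X_i\partial_i$ with algebraic components.

**Formulas.** A *formula of arity $a$* is a list of smooth functions $y_1,\dots,y_N$ on $U$ satisfying

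$$y_j=\varphi_j(u_j),\qquad j=1,\dots,N, \tag{1}$$

where each $u_j$ is a list of entries of $x$ and $y$. Each $\varphi_j$ is either a polynomial or an *operator*, meaning an arbitrary smooth function of at most $a$ arguments. An equation of the second kind is a *call*. We require the matrix $I-(\partial\varphi_j/\partial y_l)$ to be invertible along $U$. The value of the formula is $y_N$.

For an expression tree the matrix is triangular with unit diagonal, so the requirement is automatic. The definition also admits implicit equations, and hence all algebraic functions near a general point. Reciprocals, $\sin$ and $\exp$ are unary operators. Operators may be shared between calls or not, so Kolmogorov–Arnold networks with smooth edge functions (Liu et al., 2025) are formulas of arity 1.

**Laws.** A *conservation law* is a nonconstant smooth function $H$ with $XH=0$. It has *arity $a$* if it is the value of a formula of arity $a$.

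**Holonomic functions.** An analytic function $h(v_1,\dots,v_r)$ is *holonomic* if its partial derivatives of all orders span a finite-dimensional space over $\mathbb C(v)$. This class contains the solutions of integrable linear systems with algebraic coefficients. It is closed under sums, products and taking primitives of closed 1-forms.

## 3 WHICH FUNCTIONS CAN A CONSERVATION LAW NEED?

**Theorem 1 (Normal form).** *Let $X$ be an algebraic vector field with a real or complex conservation law of arity $a\ge1$. Then, on some open subset of $\mathbb C^n$, the holomorphic extension of $X$ has a conservation law of one of the following forms. Here $v,\tilde v$ are lists of algebraic functions of $x$, and each $z_j$ is one algebraic function.*

- **(A)** *$g(v)$, where $v$ has at most $a$ entries and $g$ is holomorphic.*
- **(B)** *$R\big(x,h(v),\tilde h(\tilde v)\big)$, where $v$ and $\tilde v$ each have at most $a$ entries, $h$ and $\tilde h$ are finite lists of holonomic functions, and $R$ is rational in $h,\tilde h$ with coefficients algebraic in $x$.*
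- **(C)** *$h_1(v,z_1)+\dots+h_m(v,z_m)$, where $v$ has at most $a-1$ entries and the $h_j$ are holonomic.*

*For $a=1$, case (A) gives an algebraic conservation law, and the $h_j$ in (C) are primitives of algebraic functions.*

Each form is itself a complex formula of arity $a$ near a general point. The theorem therefore characterizes the algebraic vector fields that have a complex conservation law of arity $a$. Appendix A gives the proof. The paragraphs below illustrate the three forms.

**The operator absorbs the law (A).** If two coordinates obey a closed planar system, a binary operator can simply be a local invariant of that system. Anonymous (2027) identify this kind of absorption as a way for a learned operator to be uninformative. It is the only one of the three forms that allows a non-holonomic function.

**Linear equations on at most two lists of arguments (B).** The system in the introduction conserves

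$$\frac{yJ_0(t)-J_0'(t)}{yY_0(t)-Y_0'(t)}.$$

For an example with two lists, let $(s,t)$ follow any planar polynomial system and let a matrix $M$ obey $\dot M=\dot s\,A(s)M-\dot t\,MB(t)$, with $A,B$ rational. If $Y'=AY$ and $Z'=BZ$ are fundamental matrices, then $Y(s)^{-1}MZ(t)$ is conserved. A third list is never needed, however many calls the original formula had.

**Sums of quadratures (C).** A damped linear oscillator with distinct nonzero eigenvalues $\lambda_1,\lambda_2$ conserves $\lambda_2\log(\dot x-\lambda_2x)-\lambda_1\log(\dot x-\lambda_1x)$.

A system with a known algebraic invariant, such as an energy, satisfies (A) trivially. The theorem still constrains further invariants. Level sets of algebraic invariants have algebraic local coordinates near general points, so it applies again on each of them.

## 4 SYSTEMS THAT NO UNARY VOCABULARY DESCRIBES

Holonomic functions can be continued analytically almost everywhere. This carries a law from the small open set where it was given to the neighborhood of a distant equilibrium. Call an irreducible algebraic hypersurface *invariant* if $X$ is tangent to it.

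**Corollary 2 (A global obstruction).** *Let $X$ be a rational vector field on $\mathbb C^n$, holomorphic at an equilibrium $p$ whose eigenvalues are linearly independent over $\mathbb Q$. Suppose that no invariant algebraic hypersurface passes through $p$. Then $X$ has no conservation law of arity 1 on any open set. If it has one of arity $a$, then it has one of form (A).*

**Corollary 3 (Three examples).** *None of the following systems has a conservation law of arity 1 on any open set:*

1. *the damped pendulum $\dot\theta=\omega$, $\dot\omega=-\sin\theta-\gamma\omega$, with $0<\gamma<2$;*
2. *the van der Pol oscillator $\dot x=y$, $\dot y=-x+\mu(1-x^2)y$, with $0<\mu<2$;*
3. *the Lorenz system with $(\sigma,r,b)=(10,28,8/3)$.*

The first example bears on the experiments of Anonymous (2027), whose expected acceleration law for the recorded pendulum includes a damping term. The damped linear oscillator has an exact elementary invariant. Under the model above, no choice of smooth unary operators gives the damped pendulum an exact one, at any expression size.

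## 5 RELATED WORK

**Fixed classes of functions.** Prelle & Singer (1983) and Singer (1992) treat elementary and Liouvillian first integrals. Chèze & Combot (2020) also allow Riccati extensions, for planar fields. Jaoui & Kirby (2025) study solutions of differential equations defined implicitly from elementary functions. In each case the permitted functions are specified in advance. Theorem 1 restricts only their number of arguments.

**Foliations of codimension one.** The closest results are those of Casale (2006) and Loray et al. (2016). Casale relates Darboux, Liouville and Riccati first integrals to the rank of the Galois groupoid. Loray et al. show that a transversely projective foliation is given by a closed form on a finite cover, or is pulled back from a Riccati equation over a curve or from a modular example. For $a=1$, our forms (C) and (B) parallel their first two alternatives. We assume no transverse structure and allow any codimension and arity.

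**Superpositions.** Continuous unary functions and addition represent every continuous function on a cube (Kolmogorov, 1957). Analytic ones do not (Ostrowski, 1920; Beloshapka, 2007). That literature asks whether a given function is a superposition. Here the function is unknown too, since any solution of $XH=0$ will do.

**Methods.** The use of Kähler differentials follows Ax (1971), and the use of derivations that obey a chain rule follows Wilkie (2008). The algebra $\mathfrak m$ in Appendix A is an infinitesimal version of the Galois groupoids of Umemura (1996) and Malgrange (2001). The argument with commuting ideals is modeled on the classical one for normal subgroups of primitive permutation groups. Lemma 4 is a variant of a generation lemma of Rovinsky (2005), and our use of Gabber's theorem resembles that of Fernando (1990).

## 6 CONCLUSION

For algebraic dynamics, learned operators extend the class of systems with an exact conservation law in two ways only. They can absorb a whole law that depends on few algebraic quantities, or they can solve linear differential equations. A search for an exact unary law could, in principle, be confined to algebraic arguments and complex holonomic operators without missing any system that has one.

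The result has limits. It concerns exact laws on open sets, and says nothing about approximate fits or finitely many trajectories. Smoothness cannot be weakened to continuity, by Kolmogorov's theorem. Like the Prelle–Singer theorem, it produces one law in normal form and does not rewrite every law of the system. It gives no bounds on degrees or orders, so it is not a decision procedure.

## A PROOF OF THE NORMAL FORM

### A.1 SETTING

Fix a formula (1) whose value $H$ is conserved, and a point $x^0$ where $dH\ne0$. Replace every function by its Taylor series at $x^0$. Let $K$ be a differential closure of the fraction field of $\mathbb C[[x-x^0]]$ for the derivations $\partial_1,\dots,\partial_n$. We use two properties of $K$ (Kolchin, 1974):

- Its field of constants is $\mathbb C$.
- A finite system of differential polynomial equations and inequations over $K$ that is solvable in a differential field extension is solvable in $K$.

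In particular, $K$ is algebraically closed, integrable linear systems have fundamental matrices over $K$, and Frobenius' theorem holds in $K$. Let $k\subset K$ be the algebraic closure of $\mathbb C(x)$.

**Foliations.** Put $\mathcal T=\bigoplus_iK\partial_i$. A *foliation* is a $K$-subspace $F\subset\mathcal T$ closed under brackets. It is *algebraic* if it has a basis with coefficients in $k$. Its first integrals form the algebraically closed field

$$C_F=\{h\in K: Zh=0\text{ for all }Z\in F\}.$$

If $F$ has codimension $q$, Frobenius' theorem gives *adapted coordinates* $w_1,\dots,w_n\in K$, with independent differentials and $w_1,\dots,w_q\in C_F$. The dual derivations $\nabla_1,\dots,\nabla_n\in\mathcal T$ commute, and the last $n-q$ of them span $F$.

**Forms.** For a field $B\supset\mathbb C$, let $\Omega_B$ be its Kähler differentials over $\mathbb C$, with universal derivation $\mathbf d$. Elements are algebraically independent over $B$ exactly when their differentials are linearly independent modulo the span of $\mathbf dB$. For $h\in K$ put

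$$dh=\sum_i(\partial_ih)\,\mathbf dx_i,\qquad \delta h=\mathbf dh-dh .$$

Thus $\delta h=0$ exactly when $h\in k$. The forms $\delta h$ span the space $\mathcal N\subset\Omega_K$ of forms that vanish on $\mathcal T$.

Each $Z\in\mathcal T$ acts on forms by $\mathcal L_Z(f\,\mathbf dh)=(Zf)\,\mathbf dh+f\,\mathbf d(Zh)$. On $\mathcal N$ we have $\mathcal L_{fZ}=f\mathcal L_Z$ and $\mathcal L_{\partial_i}\delta h=\delta\partial_ih$. So $\mathcal N$ is a left module over the Noetherian ring $\mathcal D=K[\partial_1,\dots,\partial_n]$.

**Variations.** Let $\mathfrak g$ be the Lie algebra over $\mathbb C$ of derivations of $K$ that vanish on $k$ and commute with every $\partial_i$. The pairing $\langle\xi,\delta h\rangle=\xi h$ identifies $\mathfrak g$ with $\operatorname{Hom}_{\mathcal D}(\mathcal N,K)$. We write $\perp$ for annihilators under this pairing. The algebra $\mathfrak g$ acts on $\mathcal T$ by commutators, that is, coefficientwise.

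We often use the following observation.

**(E)** If a subspace of $K^m$ is stable under some derivations acting coordinatewise, then they kill the entries of its reduced echelon basis.

Indeed, the derivative of such a basis vector lies in the subspace and vanishes in all pivot positions.

**Lemma 1 (Enough variations).** *Every submodule $M\subset\mathcal N$ satisfies $M^{\perp\perp}=M$.*

*Proof.* Let $P$ be a finitely generated $\mathcal D$-module and $0\ne p\in P$. Since $P$ is finitely presented, a homomorphism $P\to K$ that is nonzero on $p$ is a solution of a finite differential system. This system is solvable in the differential field $\operatorname{Frac}\operatorname{Sym}_KP$, hence in $K$.

Apply this to a finitely generated module containing $K$, with $p=1$. The value at $1$ is a nonzero constant, so the inclusion of $K$ splits. By Baer's criterion, $K$ is an injective $\mathcal D$-module. Now for $\mu\notin M$, choose a homomorphism on the cyclic submodule of $\mathcal N/M$ generated by $\mu$ that is nonzero on $\mu$, and extend it to $\mathcal N/M$. □

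Taking $M=0$ shows that an element killed by $\mathfrak g$ lies in $k$. By (E), *every $\mathfrak g$-stable foliation is algebraic*.

### A.2 VARIATIONS THAT LEAVE AN OPERATOR UNCHANGED

For a foliation $F$, define

$$M_F=\mathcal N\cap K\,\mathbf dC_F,\qquad \mathfrak n_F=\{\xi\in\mathfrak g:\ \xi\text{ agrees on }C_F\text{ with some }Z\in\mathcal T\}.$$

If $F\subset G$, then $\mathfrak n_F\subset\mathfrak n_G$. In a basis of $K\,\mathbf dC_F$ made of forms $\mathbf dh$ with $h\in C_F$, every $Z\in F$ acts coefficientwise.

**Lemma 2 (Each foliation gives an ideal).** *$M_F$ is a submodule of $\mathcal N$, spanned by forms that $F$ kills. Its annihilator is $\mathfrak n_F$, which is an ideal of $\mathfrak g$.*

*Proof.* Take adapted coordinates. Each $\nabla_i$ preserves $C_F$, so $M_F$ is a submodule. It is spanned by the forms

$$\mathbf dh-\sum_{i\le q}(\nabla_ih)\,\mathbf dw_i,\qquad h\in C_F.$$

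They lie in $\Omega_{C_F}$, so $F$ kills them. A variation $\xi$ annihilates them all exactly when it agrees on $C_F$ with $\sum_{i\le q}(\xi w_i)\nabla_i$. Hence $M_F^\perp=\mathfrak n_F$.

For $\xi\in\mathfrak g$, let $\xi^\flat$ be the unique element of $\xi+\mathcal T$ that kills $w_1,\dots,w_n$. The commutator $[\xi^\flat,\nabla_i]$ lies in $\mathcal T$ and kills all the $w_l$, so it is zero. Thus $\xi^\flat$ preserves $C_F$. Uniqueness gives $[\xi^\flat,\eta^\flat]=[\xi,\eta]^\flat$. So $\xi\mapsto\xi^\flat|_{C_F}$ is a Lie homomorphism, and its kernel is $\mathfrak n_F$. □

For each call $j$ in (1), let $F_j$ consist of the $Z\in\mathcal T$ that kill all entries of $u_j$. This is a foliation of codimension at most $a$. Write $\mathfrak n_j=\mathfrak n_{F_j}$, and let $\mathfrak n$ be the intersection of these ideals.

**Lemma 3 (Chain rule).** *The ideal $\mathfrak n$ kills $H$.*

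*Proof.* Let $\xi\in\mathfrak n$. For a call $j$, the entries of $u_j$ and the value $y_j$ lie in $C_{F_j}$, where $\xi$ agrees with an element of $\mathcal T$. The ordinary chain rule therefore gives

$$\xi y_j=\sum_i(\partial_i\varphi_j)(u_j)\,\xi u_{j,i}.$$

The same identity holds when $\varphi_j$ is a polynomial. Since $\xi x=0$, we get $(I-\partial\varphi/\partial y)\,\xi y=0$, and so $\xi y=0$. □

### A.3 DESCENT TO ALGEBRAIC ARGUMENTS

The arguments of a call may be complicated transcendental functions. The next two lemmas replace them by algebraic ones. Let $L$ be an algebraically closed field of infinite transcendence degree over $K$.

**Lemma 4 (Independent conjugates).** *Let $B_0=k,B_1,\dots,B_r$ be algebraically closed subfields of $K$ containing $\mathbb C$, with intersection $E$. The group generated by the $\operatorname{Aut}(L/B_i)$ contains an element $\sigma$ such that $\sigma k$ and $k$ are algebraically independent over $E$.*

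*Proof.* Choose $\sigma$ in this group to maximize $t=\operatorname{trdeg}(\sigma x/K)$. For each $i$, some automorphism over $B_i$ moves $\sigma x$ to a tuple independent of $K$ over $B_i$. Maximality then gives $\operatorname{trdeg}(\sigma x/B_i)\le t$, and equality follows.

The locus of $\sigma x$ over $K$ is thus defined over every $B_i$. Its smallest field of definition lies in $E$. Hence $\operatorname{trdeg}(\sigma x/E)=t=\operatorname{trdeg}(\sigma x/k)$. □

**Lemma 5 (Descent).** *Let $F^1,\dots,F^r$ be foliations, let $E=k\cap C_{F^1}\cap\dots\cap C_{F^r}$, and let $v$ be a transcendence basis of $E$ over $\mathbb C$. Then $v$ has at most $\operatorname{codim}(F^1+\dots+F^r)$ entries, and the following hold.*

*(a) Let $S\subset K^m$ be a finite-dimensional $\mathbb C$-subspace, stable under $\mathfrak g$ and killed by every $\mathfrak n_{F^i}$. Then a basis of $S$ is given by the columns of a product $QW$. Here $Q$ has entries in $k$, and $W$ is invertible with $dW=\beta W$ for a matrix $\beta$ over $\Omega_E$.*

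*(b) Let $r=1$, and let $G\supset F^1$ be an algebraic foliation such that $\mathfrak n_{F^1}$ kills $C_G$. Then $G$ contains every $Z\in\mathcal T$ with $Zv=0$.*

*Proof.* The forms $dv_i$ are independent and vanish on each $F^i$, which gives the bound. Apply Lemma 4 with $B_i=C_{F^i}$ to obtain $\sigma$.

(a) Write a basis of $S$ as the columns of a matrix $\mathbf s$. For $\xi\in\mathfrak g$ we have $\xi\mathbf s=\mathbf s\,c(\xi)$, with $c(\xi)$ constant. By the Wronskian criterion, suitable rows of $\mathbf s$ and of its derivatives form an invertible matrix $Y$. It satisfies $\xi Y=Yc(\xi)$. So $\mathfrak g$ kills $\mathbf sY^{-1}$ and each $(\partial_iY)Y^{-1}$, and these matrices have entries in $k$.

Put $\alpha=dY\,Y^{-1}$ and $\rho=Y^{-1}\delta Y$. Then

$$\mathbf dY=\alpha Y+Y\rho. \tag{2}$$

Each $\mathfrak n_{F^i}$ annihilates $\rho$, so by Lemma 1 the entries of $\rho$ lie in $M_{F^i}$. Differentiating, with $\delta\big((\partial_lY)Y^{-1}\big)=0$, gives $\mathcal L_{\partial_l}\rho=0$ for all $l$. Since $F^i$ acts coefficientwise on $K\,\mathbf dC_{F^i}$, the entries of $\rho$ lie in $\Omega_{C_{F^i}}$.

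Call matrices $\alpha,\alpha'$ over $\Omega_L$ *equivalent* if $\mathbf dP=\alpha P-P\alpha'$ for some invertible $P$ over $L$. This is an equivalence relation preserved by automorphisms. By (2), $\alpha$ is equivalent to $-\rho$. Its class is therefore fixed by automorphisms over $k$ and over each $C_{F^i}$, hence by $\sigma$. We obtain

$$\mathbf dP=\alpha P-P\,\sigma\alpha$$

for some invertible $P$. This equation shows that $P$ is algebraic over the compositum $k\cdot\sigma k$.

Let $z$ be a transcendence basis of $k$ over $E$. By independence, the derivations $\partial/\partial z_l$ of $k$ over $E$ extend to the algebraic closure of $k\cdot\sigma k$ and kill $\sigma k$. Then $P$ is an algebraic fundamental matrix of the system

$$\partial P/\partial z_l=\alpha(\partial/\partial z_l)\,P$$

after its constants are enlarged from $E$ to $\sigma k$. The differential Galois group is unchanged by an extension of algebraically closed constant fields. So the system already has a fundamental matrix $Q_0$ over $k$.

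Now regard $(v,z)$ as coordinates on $K$, and put $W=Q_0^{-1}Y$. All the $\partial/\partial z_l$ kill $W$. The matrices $(\partial W/\partial v_i)W^{-1}$ have entries in $k$ that are killed by the $\partial/\partial z_l$, so these entries lie in $E$. Take $Q=\mathbf sY^{-1}Q_0$.

(b) Write $F=F^1$, and let $\Lambda$ be the $K$-span of the forms $dh$ with $h\in C_G$. It has a basis in $\Omega_k$, since $G$ is algebraic. By hypothesis and Lemma 1, $\delta h\in M_F$ for $h\in C_G$. As $C_G\subset C_F$, it follows that

$$dh=\mathbf dh-\delta h\in K\,\mathbf dC_F .$$

Because $G$ is an algebraic foliation, $\Lambda$ is stable under $\mathcal L_Z$ for $Z\in G$, and in particular for $Z\in F$. By (E), $\Lambda$ also has a basis in $\Omega_{C_F}$. Thus $L\Lambda$ is stable under $\sigma$, and

$$\Lambda\subset L\,\mathbf dk\cap L\,\mathbf d(\sigma k)=L\,\mathbf dE .$$

So every form in $\Lambda$ is a combination of the $dv_i$, which is the claim. □

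### A.4 ABEL'S THEOREM WITH PARAMETERS

We use the following form of the Albanese construction (Faltings & Wüstholz, 1984). On a smooth variety over an algebraically closed field of characteristic zero, finitely many closed regular 1-forms are pullbacks of invariant forms under a morphism to a commutative algebraic group.

**Lemma 6 (Splitting a quadrature).** *Let $E\subset k$ be algebraically closed and contain $\mathbb C$. Let $\beta$ be a matrix over $\Omega_E$, and let $\omega$ be a column over $\Omega_k$ with $d\omega=\beta\wedge\omega$. Then $\omega$ is a finite sum of columns $\omega_j$ that satisfy the same equation, each defined over the algebraic closure of $E(z_j)$ for some $z_j\in k$.*

*Proof.* Choose a smooth affine $E$-variety $V=\operatorname{Spec}A$, with $A\subset k$, such that $\omega$ has entries in the differentials of $A$ over $\mathbb C$. Modulo $\mathbf dE$ these entries are closed forms on $V$. They are therefore pullbacks of invariant forms under a morphism $\pi:V\to\Gamma$ to a commutative group. Normalize $\pi(o)=0$ at a point $o\in V(E)$.

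Every point of $V(E)$ lies on an irreducible curve through $o$. By the generation theorem for algebraic groups, the subgroup generated by $\pi(V)$ is closed and equals a finite signed sum $\sum_j\pm\pi(c_j)$ for such curves $c_j$. Apply this to the generic point $P\in V(k)$. Since $k$ is algebraically closed,

$$\pi(P)=\sum_j\pm\pi(P_j),\qquad P_j\in c_j(k).$$

Each $P_j$ is an $E$-algebra map $A\to k$ whose image has transcendence degree at most one over $E$. The columns $\omega_j=\pm P_j^*\omega$ satisfy $d\omega_j=\beta\wedge\omega_j$. Invariant forms are additive, so $\omega_0=\omega-\sum_j\omega_j$ vanishes modulo $\mathbf dE$. Finally, $d\omega_0=\beta\wedge\omega_0$ forces the coefficients of $\omega_0$ to be killed by all derivations of $k$ over $E$. So $\omega_0$ is defined over $E$. □

### A.5 PROOF OF THEOREM 1

Write $C_X$, $M_X$ and $\mathfrak n_X$ for the objects attached to the foliation $KX$. A nonconstant element of $k\cap C_X$ gives form (A). We therefore assume

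$$k\cap C_X=\mathbb C. \tag{3}$$

**Step 1: a smallest quotient.** The set of $h\in C_X$ killed by $\mathfrak n$ contains $H$, by Lemma 3. It is $\mathfrak g$-stable, because $\mathfrak n$ is an ideal and $\mathfrak g$ commutes with $X$. The elements of $\mathcal T$ that kill this set form a proper $\mathfrak g$-stable foliation $G_0$ containing $X$, and $G_0$ is algebraic.

Choose a maximal proper algebraic foliation $G\supset G_0$. Let $q\ge1$ be its codimension, and let $H_1,\dots,H_q\in C_G$ have independent differentials. Use a basis $\lambda_1,\dots,\lambda_q\in\Omega_k$ of the forms vanishing on $G$ to identify $\mathcal T/G$ with $K^q$. Then $\mathfrak g$ acts on $\mathcal T/G$ coordinatewise and preserves $C_G$.

Let $\mathcal V\subset\mathcal T/G$ be the Lie algebra of classes that preserve $C_G$. It consists of the fields $\sum f_i\,\partial/\partial H_i$ with $f_i\in C_G$. Each $\xi\in\mathfrak n_G$ restricts on $C_G$ to an element $\bar\xi\in\mathcal V$, and

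$$\overline{[\eta,\xi]}=\eta\cdot\bar\xi\quad(\eta\in\mathfrak g),\qquad \xi\cdot V=[\bar\xi,V]\quad(V\in\mathcal V). \tag{4}$$

If $\xi\in\mathfrak n_X\cap\mathfrak n$, then $\xi$ agrees on $C_X$ with some $Z\in\mathcal T$, and this $Z$ lies in $G_0$. Hence

$$\overline{\mathfrak n_X\cap\mathfrak n}=0. \tag{5}$$

**Step 2: transitivity.** Call a subalgebra of $\mathcal V$ *transitive* if it spans $\mathcal T/G$ over $K$. We need two facts.

**(T1)** *If $\mathfrak a\subset\mathfrak n_G$ is an ideal of $\mathfrak g$, then $\bar{\mathfrak a}$ is zero or transitive.* The preimage in $\mathcal T$ of its span is a $\mathfrak g$-stable foliation containing $G$. It is algebraic, so it equals $G$ or $\mathcal T$.

**(T2)** *Two commuting transitive subalgebras both have dimension $q$ over $\mathbb C$.* Choose $V_1,\dots,V_q$ in the first that form a $K$-basis. Any other element of the first is $\sum f_iV_i$ with $f_i\in C_G$. The second algebra kills the $f_i$, so they are constants. The argument is symmetric.

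Put $\mathfrak m=\overline{\mathfrak n_X}$. We claim that $\mathfrak m\ne0$. Otherwise $\mathfrak n_X$ kills $H_1$, so $\delta H_1\in M_X$, and

$$0\ne dH_1=\mathbf dH_1-\delta H_1\in K\,\mathbf dC_X.$$

This makes $x_1,\dots,x_n$ algebraically dependent over $C_X$. But $k$ is a differential field for the derivation $X$, with constants $\mathbb C$ by (3). It is therefore linearly disjoint from the constants $C_X$ over $\mathbb C$, a contradiction.

**Step 3: reduction to one or two calls.** By (5), there is a minimal set $J$ of calls such that $\mathfrak n_X\cap\bigcap_{j\in J}\mathfrak n_j$ has zero image in $\mathcal V$. It is nonempty because $\mathfrak m\neq0$. For $j\in J$, let $\mathfrak s_j$ be the image of

$$\mathfrak n_X\cap\bigcap_{i\in J\setminus\{j\}}\mathfrak n_i .$$

By minimality and (T1), $\mathfrak s_j$ is transitive. By (4), it is $\mathfrak g$-stable and killed by $\mathfrak n_j$. For $i\ne j$ we have $\mathfrak s_i\subset\overline{\mathfrak n_X\cap\mathfrak n_j}$, so $\mathfrak s_i$ and $\mathfrak s_j$ commute. After renumbering the calls, there are four cases.

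1. $J=\{1\}$, and $\mathfrak s_1=\mathfrak m$ is infinite dimensional.
2. $J=\{1\}$ and $q<\dim\mathfrak m<\infty$. Here put $\mathfrak s_2=\mathfrak s_1$.
3. $J=\{1\}$ and $\dim\mathfrak m=q$. Here let $\mathfrak s_2$ be the centralizer of $\mathfrak m$ in $\mathcal V$.
4. $J\supset\{1,2\}$. Here $\mathfrak s_1$ and $\mathfrak s_2$ have dimension $q$ by (T2), and $F_1\ne F_2$ by minimality.

In case 3, let $V_1,\dots,V_q$ be a basis of $\mathfrak m$. A field $\sum f_lV_l$ lies in $\mathfrak s_2$ exactly when $G$ kills $f$ and $V_if=-\operatorname{ad}(V_i)f$ for all $i$. This linear system is integrable by the Jacobi identity. So $\mathfrak s_2$ is transitive of dimension $q$. It is $\mathfrak g$-stable, and by (4) it is killed by $\mathfrak n_X$.

**Step 4: case 1 gives form (A).** Let $I\subset\mathcal D^q$ be the submodule of linear differential operators that vanish on $\mathfrak m\subset K^q$, and put $P=\mathcal D^q/I$. Then $I$ is $\mathfrak g$-stable. Also $\dim_KP=\infty$, since $\dim_{\mathbb C}\mathfrak m\le\dim_KP$.

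Write $\lambda_l=\sum_ic_{li}\,dH_i$ and $\mu_l=\sum_ic_{li}\,\delta H_i$. For $\xi\in\mathfrak n_X$, the coordinates of $\bar\xi$ are $\langle\xi,\mu_l\rangle$. By Lemma 1, $P$ is therefore the submodule of $\mathcal N/M_X$ generated by the $\mu_l$, or equally by the $\delta H_i$. Since $\mathfrak n_X\cap\mathfrak n_1$ kills each $H_i$, Lemma 1 also gives $\delta H_i\in M_X+M_{F_1}$. Hence

$$P\subset(M_X+M_{F_1})/M_X. \tag{6}$$

Filter $P$ by order. Let $\mathcal R\subset\operatorname{gr}\mathcal D=K[\zeta_1,\dots,\zeta_n]$ be the radical of the annihilator of $\operatorname{gr}P$. Gabber's theorem (1981) says that this radical is closed under Poisson brackets, for any finitely generated module over a filtered ring whose graded ring is a commutative Noetherian $\mathbb Q$-algebra. So the elements of $\mathcal T$ whose symbols lie in $\mathcal R$ form a foliation $G'$. It has four properties.

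- It is algebraic. Indeed $I$ is $\mathfrak g$-stable, and in characteristic zero the radical of a stable ideal is stable.
- It is proper, because $\dim_KP=\infty$.
- It contains $G$. For $Z\in G$ with coefficients in $k$ we have $\mathcal L_Z\delta H_i=\delta(ZH_i)=0$.
- It contains $F_1$. By (6) and Lemma 2, each generator of $P$ lies in a finite-dimensional $K$-space stable under $F_1$. It thus satisfies a monic equation in each $Z\in F_1$, and the symbol of $Z$ acts nilpotently on $\operatorname{gr}P$.

Maximality gives $G'=G$, so $F_1\subset G$ and $\mathfrak n_1\subset\mathfrak n_G$. By (4), $\overline{\mathfrak n_1}$ commutes with $\mathfrak m$. As $\dim\mathfrak m>q$, facts (T1) and (T2) force $\overline{\mathfrak n_1}=0$.

Lemma 5(b) now gives a list $v$ of at most $a$ algebraic functions such that $G$ contains $\ker dv$. Near a general point, the analytic Frobenius theorem provides a nonconstant holomorphic first integral of $G$. It is conserved by $X$ and is a function of $v$. This is form (A).

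**Step 5: form (B).** In cases 2 to 4, suppose that $\dim_{\mathbb C}(\mathfrak s_1+\mathfrak s_2)>q$. Apply Lemma 5(a) to $\mathfrak s_1$ with the foliation $F_1$. Apply it to $\mathfrak s_2$ with $F_1$, $KX$ or $F_2$ in cases 2, 3 or 4 respectively. We obtain bases $QW$ and $\tilde Q\tilde W$. The matrices $W,\tilde W$ solve linear systems with algebraic coefficients in lists $v,\tilde v$ of at most $a$ algebraic functions. In case 3, $\tilde v$ is empty by (3).

Choose a $K$-basis $V_1,\dots,V_q$ in $\mathfrak s_1$, and choose $V_0\in\mathfrak s_1+\mathfrak s_2$ outside its $\mathbb C$-span. Then $V_0=\sum f_iV_i$ with $f_i\in C_G$, and some $f_i$ is not constant. By Cramer's rule, $f_i\in k(W,\tilde W)$.

It remains to realize $f_i$ analytically. Let $k_0$ be a finite extension of $\mathbb C(x)$ containing the components of $X$ and all the coefficients involved. Embed it in the meromorphic germs at a general point near $x^0$, extending the given branch of $X$. The field $k_0(W,\tilde W)$ has constants $\mathbb C$, so it is a Picard–Vessiot extension of $k_0$. Such extensions are unique up to isomorphism (van der Put & Singer, 2003, Appendix D). It is thus isomorphic over $k_0$ to the field generated by holomorphic fundamental matrices of the same systems. The image of $f_i$ is a conservation law of form (B).

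**Step 6: form (C).** In the remaining situation we are in case 3 or 4, and $\mathfrak s_1=\mathfrak s_2$. This algebra is abelian of dimension $q$, and it is killed by both ideals. Apply Lemma 5(a) to the two foliations together, giving a basis $QW$ with $dW=\beta W$. In case 3 the list $v$ is empty. In case 4 it has at most $\operatorname{codim}(F_1+F_2)\le a-1$ entries, because $F_1\ne F_2$.

The forms dual to this basis are the entries of $W^{-1}\omega$, where $\omega=Q^{-1}\lambda$ is algebraic, nonzero and vanishes on $X$. They are closed, because the basis fields commute modulo $G$ and normalize $G$. Hence $d\omega=\beta\wedge\omega$.

Split $\omega=\sum_j\omega_j$ by Lemma 6. Near a general point, replace $W$ by a holomorphic fundamental matrix $W(v)$ of the same system. Each $W^{-1}\omega_j$ is then a column of closed forms in $(v,z_j)$ with holonomic coefficients, so its primitives are holonomic. A primitive of a nonzero entry of $W^{-1}\omega$ is conserved by $X$ and is a sum of these primitives. This is form (C).

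When $a=1$, the list $v$ in (C) is empty, so $W$ is constant and the summands are primitives of algebraic functions. In (A), $X\big(g(v)\big)=0$ with $g$ nonconstant gives $Xv=0$. □

## B PROOFS OF THE COROLLARIES

### B.1 CONTINUATION TO AN EQUILIBRIUM

*Proof of Corollary 2.* By Theorem 1, it suffices to exclude a conservation law $H$ that is algebraic or arises in Step 5 or 6. Such a law is built from algebraic functions, solutions of integrable linear systems with algebraic coefficients, and primitives. It therefore continues meromorphically along every path outside some algebraic hypersurface $\Sigma$. Every branch is nonconstant and conserved.

Choose a small ball $B$ around $p$ on which $X$ is holomorphic and which meets only components of $\Sigma$ through $p$. None of these is invariant. So, outside an analytic set $\Sigma'$ of codimension at least two, $\Sigma\cap B$ is smooth and transverse to $X$.

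Near a transverse point take coordinates $(t,w)$ with $X=\partial_t$ and $\Sigma=\{t=0\}$. Each branch of $H$ depends on $w$ alone, so it extends across $\Sigma$ without monodromy. Since $B\setminus\Sigma'$ is simply connected, a branch of $H$ is single valued and meromorphic there. By Levi's extension theorem it is meromorphic on $B$.

Write $H=f/g$ at $p$, and let $f_0,g_0$ be the lowest homogeneous parts of $f,g$. If $f_0/g_0$ is constant, subtract this constant from $H$. The new quotient has positive degree, so we may assume that $f_0/g_0$ is not constant. The lowest terms of $gXf=fXg$ show that $f_0/g_0$ is conserved by the linear part of $X$.

That linear part is diagonalizable with rationally independent eigenvalues. In eigencoordinates, distinct monomials are thus eigenvectors with distinct eigenvalues. The numerator and denominator of a reduced rational invariant are eigenvectors with the same eigenvalue, so they are proportional. This is a contradiction. □

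### B.2 THE THREE SYSTEMS

*Proof of Corollary 3.* We check the hypotheses of Corollary 2.

**Damped pendulum.** Put $\tau=\tan(\theta/2)$. The vector field is rational in $(\tau,\omega)$. Locally $\theta$ is a unary function of $\tau$, so a law of arity 1 in $(\theta,\omega)$ is one in $(\tau,\omega)$. The eigenvalues $\lambda_1,\lambda_2$ at the origin solve $\lambda^2+\gamma\lambda+1=0$. They are nonreal with nonzero real part, hence rationally independent.

In the birational coordinate $z=e^{i\theta}=(1+i\tau)/(1-i\tau)$,

$$X=iz\omega\,\partial_z+\Big(\tfrac i2(z-z^{-1})-\gamma\omega\Big)\partial_\omega .$$

An invariant curve through the equilibrium $(z,\omega)=(1,0)$ is the zero set of some $f=\sum_{j\le m}f_j(z)\omega^j$, with $f_m\neq0$ and $Xf=\kappa f$. Both $f$ and $\kappa$ lie in $\mathbb C[z,z^{-1},\omega]$.

Comparing degrees in $\omega$ gives $\kappa=\kappa_1(z)\omega+\kappa_0(z)$ and $izf_m'=\kappa_1f_m$. So $f_m$ has no zero in $\mathbb C^*$ and is a monomial. Dividing by it, we may take $f_m=1$ and $\kappa_1=0$.

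Give $\omega$ weight $1$, and give $z$ first weight $2$ and then weight $-2$. In both gradings $X$ raises the top weight by at most one. Hence $\kappa$ contains no positive or negative power of $z$, and is constant. The coefficient of $\omega^m$ gives $izf_{m-1}'-\gamma m=\kappa$. Taking the constant term,

$$\kappa=-\gamma m=m(\lambda_1+\lambda_2).$$

The lowest Taylor term of $f$ at the equilibrium is an eigenvector of the linear part with this eigenvalue. By rational independence it has degree $2m$. But $f(1,\omega)$ is monic of degree $m$, so $f$ vanishes there to order at most $m$. Thus $m=0$ and $f=1$, and there is no such curve.

**Van der Pol oscillator.** The eigenvalues at the origin solve $\lambda^2-\mu\lambda+1=0$, and are rationally independent as above. For $\mu\ne0$ the system has no invariant algebraic curve (Odani, 1995; Ferragut & Gasull, 2015).

**Lorenz system.** For $\sigma\ne0$, invariant algebraic surfaces exist only in six parameter families (Llibre & Zhang, 2002; Swinnerton-Dyer, 2002). In each of them $b$ equals one of $0$, $1$, $4$, $2\sigma$ and $6\sigma-2$. So none exists at $(10,28,8/3)$.

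At either nonzero equilibrium, three times the eigenvalues are the roots of

$$\nu^3+41\nu^2+912\nu+38880 .$$

This polynomial is increasing on $\mathbb R$. It takes the values $-1188$ at $-42$ and $1488$ at $-41$. Its one real root $\nu_1$ is therefore not an integer, and so is irrational. The other roots $\nu_2,\nu_3$ are nonreal conjugates.

In a rational relation $\sum m_i\nu_i=0$, the imaginary part gives $m_2=m_3$. The real part then reads $(m_1-m_2)\nu_1=41m_2$, which forces $m_1=m_2=0$. The eigenvalues are rationally independent, and Corollary 2 applies. □
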